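# The Optimal Capacity of Noise-Tolerant Bundling in Vector Symbolic Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector symbolic architecture (VSA) represents symbols by random sign vectors, and a set of symbols by a *bundle* of fixed size. A bundle should be compact, recognize noisy copies of its members, and accept new members one at a time. The standard designs each give up one of these properties, and existing capacity analyses treat them one design at a time.

We determine the optimal capacity over *all* bundling operators and *all* membership tests. At any constant noise rate, $\Theta(n\log\log n)$ bits are necessary and sufficient to bundle $n$ vectors one at a time. More generally, suppose that the vectors arrive in $r$ batches, a noisy copy has correlation $\rho$ with its original, and the error probability is $\delta$. For $\rho$ bounded away from $1$ and $\delta$ bounded away from $1/2$, the optimal number of bits is
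$$\Theta\!\left(\frac{n}{\rho^2}\,\log\frac{\log_2(2r)}{\delta}\right).$$
Thus no noise-tolerant, associative bundling operator has linear capacity, while the logarithmic overhead of integer counters can be reduced exponentially. The lower bound combines information complexity with a new decomposition of random polynomials along a filtration.

## 1 Introduction

Hyperdimensional computing assigns a long random *atomic vector* to each symbol and stores a set of symbols by superposing their vectors. The *capacity* of an architecture is the number of symbols that a bundle of a given size can reliably hold.

Clarkson, Ubaru and Yang [8] analyzed the capacity of several common architectures. Three of these illustrate a conflict between compactness, robustness and incremental use.

- **MAP-B** takes a coordinate-wise majority. It stores $n$ vectors in $O(n)$ bits and tolerates noise, provided that all vectors are bundled at once. Under repeated bundling, the signal decays exponentially with the depth [8].
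- **MAP-I** adds the vectors. It tolerates noise and does not depend on the order of bundling, but its $\Theta(n)$ counters occupy $\Theta(n\log n)$ bits.
- **A Bloom filter** [5] on hashes of the vectors uses $O(n)$ bits and accepts insertions, but one flipped coordinate changes the hash.

It is natural to ask whether a better design has all three properties. We prove that none does, and find the optimal overhead: it is a factor of $\log\log n$.

### 1.1 Background on Bundling

To cover every architecture, we restrict only the number of bits that survive from one bundling step to the next.

**Definition 1.** Let $a_1,\dots,a_n$ be independent uniform vectors in $\{\pm1\}^D$, split into $r$ consecutive batches $\mathbf a_1,\dots,\mathbf a_r$ of equal size. An *$m$-bit bundler of depth $r$* consists of update maps and a membership test,
$$M_t=\Phi_t(M_{t-1},\mathbf a_t)\in\{0,1\}^m\quad(1\le t\le r),\qquad f(M_r,y)\in\{0,1\},$$
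with $M_0$ fixed. The maps are arbitrary and may share a random string that is independent of the vectors.

The case $r=1$ is one-shot bundling, and $r=n$ is insertion of one vector at a time.

**Definition 2.** A *$\rho$-copy* of a sign vector is obtained by flipping each coordinate independently with probability $(1-\rho)/2$. A bundler is *$(\rho,\delta)$-reliable* if its test rejects a $\rho$-copy of a uniformly chosen $a_i$ with probability at most $\delta$, and accepts a fresh uniform vector with probability at most $\delta$. Both probabilities include the choice of $a_1,\dots,a_n$.

**Example.** Noisy queries occur even on perfect hardware. Encode a record as the majority of three key–value bindings, and unbind one key. The result is exactly a $\tfrac12$-copy of the corresponding value. Asking whether that value belongs to a stored set is a query of the kind in Definition 2.

**Remark.** The model allows sparse re-encodings, Hopfield weight matrices, buffers and time-dependent rules. As usual for VSA operations, the maps see only their arguments. A stored codebook of atomic vectors would count as memory. If it were free, one could clean up the query first and then use a Bloom filter.

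### 1.2 Overview of Contributions and Related Work

Our main contribution is a lower bound for every bundler, with no restriction on the dimension $D$ or on the test. We match it, simultaneously in $n,r,\rho$ and $\delta$, by an elementary combination of MAP-I and MAP-B.

#### 1.2.1 Connections to Streaming and Data Structures

Noise-tolerant filters were introduced by Kirsch and Mitzenmacher [14]. The space lower bounds of [11] and [4] concern static filters without false negatives. No static argument can give our bound, since $O(n)$ bits suffice at depth one.

For noiseless filters, Lovett and Porat [16] showed that insertions cost a constant factor. Pagh, Segev and Wieder [18] found an $n\log\log n$ term when the size of the set is unknown. Here $n$ is known, and the extra term comes from combining noise with insertions.

The closest lower bound is that of Braverman, Garg and Woodruff [6]. They showed that computing the majority of a stream of random bits needs logarithmic memory, and extended this to many simultaneous copies. This explains the cost of counters, but a membership test need not compute majorities over the whole stream. Our division of memory among dyadic time scales (Lemma 9) follows the approach of [6] and of Braverman and Zamir [7]. The new work is in handling arbitrary tests.

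Our tensor decomposition is in the spirit of the polynomial regularity lemmas of Kane [13] and of De and Servedio [9]. Those decompose a fixed polynomial, whereas we must follow a random polynomial as information about it is revealed. One step borrows the Weinberg–van Winter resolvent expansion from many-body quantum mechanics [19, §XIII.5].

#### 1.2.2 Other Analyses of Capacity

The results of [8], of Thomas, Dasgupta and Rosing [21], and of Frady, Kleyko and Sommer [10] concern specified encodings and tests.

The same problem appears in neuroscience as the capacity of online memory with bounded synapses. Amit and Fusi [1] showed that simple synapses forget quickly. Lahiri and Ganguli [15] bounded the performance of independent Markovian synapses under a linear readout. Benna and Fusi [3] obtained capacity within polylogarithmic factors of linear. Our lower bound applies to every learning rule with $m$ bits of total state, whether local or not, and to every readout.

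## 2 Technical Overview and Statements of Results

**Notation and Terminology.**

- Logarithms are natural unless a base is shown. $\mathrm H$ denotes entropy and $\mathrm I$ mutual information.
- $\|\cdot\|$ is the Euclidean norm of a vector or tensor, and $\|\cdot\|_F$ is the Frobenius norm of a matrix.
- $\operatorname{sign}$ acts coordinate-wise and breaks ties independently at random.
- Throughout,
$$m_*\equiv\frac{n}{\rho^2}\log\frac{\log_2(2r)}{\delta}.$$

### 2.1 Bundling with Frozen Counters

**Theorem 3.** Let $0<\rho\le1$ and $0<\delta<1/2$. There is $D_0=O(m_*/\log_2(2r))$ such that, for every $D\ge D_0$, there is a $(\rho,\delta)$-reliable bundler of depth $r$ with $O(m_*)$ bits. Its bundles can be merged, and the same guarantee holds when the batches are combined along any binary tree.

The construction divides the input into about $\log r$ groups. Only the unfinished group has counters. Each finished group is frozen into its majority vector. A query is compared with every group, and the union bound over groups costs $\log\log r$ bits per vector.

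### 2.2 A Lower Bound for All Architectures

**Theorem 4.** Fix $\rho_0<1$ and $\delta_0<1/2$. There is $c>0$, depending only on $\rho_0$ and $\delta_0$, such that for all $n,r,D$, all $0<\rho\le\rho_0$ and all $0<\delta\le\delta_0$, every $(\rho,\delta)$-reliable $m$-bit bundler of depth $r$ has $m\ge c\,m_*$.

Left-to-right evaluation of a binary operator is a bundler of depth $n$. The two theorems therefore give the following.

**Corollary 5.** Fix $0<\rho<1$ and $0<\delta<1/2$. Consider all architectures consisting of an encoding of atomic vectors from $\{\pm1\}^m$ into $m$ bits, a binary bundling operator on $m$-bit strings, and a membership test. The largest $n$ for which some such architecture is $(\rho,\delta)$-reliable under every bracketing of $n$ vectors is
$$\Theta(m/\log\log m).$$
In particular, no associative operator has capacity linear in $m$.

As a warm-up, we show that a bundle read through a single dot product pays a full logarithm. This is a variant of the phenomenon in [6].

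**Proposition 6.** Suppose that the final state of an $m$-bit bundler of depth $r$ determines a unit vector $z$ with $\frac1n\sum_i\mathbb E\langle z,a_i\rangle=\sigma$. Then $m\ge\sigma^2n\lfloor\log_2(2r)\rfloor/36$.

**Overview of Tools and Techniques.** Take $\rho$ and $\delta$ constant. The state cannot devote all $m$ bits to each of $\nu$ time scales. At some scale, the input therefore splits into $K$ blocks, each of which leaves only $\eta n$ bits in the state a little later, where $\eta\approx m/(n\nu)$. For a dot product, orthogonality of martingale differences then finishes the proof.

For a general test, noise lets us pass to a polynomial of degree $k=O(m/n)$. For each block we write this polynomial as a sum of two parts. The first comes from a small family fixed before the block arrives, so it cannot fit the block. The second is a sum of divergences of vector fields. After averaging over the later blocks, these fields have squared length $e^{O(k)}/K$.

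Integration by parts pairs the fields with the gradient of the block's posterior density, whose Fisher information is $O(\eta K)$. Up to small errors, the advantage of the test is therefore at most $e^{O(m/n)}\sqrt\eta$. The argument works for $e^{-O(k)}\log r$ different scales, which forces $e^{O(m/n)}\ge\log r$.

**Roadmap for Proofs.** Section 3 collects standard facts. Theorem 3 is proved in §4 and Proposition 6 in §5. Section 6 contains the two lemmas on polynomials, and §7 proves Theorem 4.

### 2.3 Summary of Contributions

The table takes $\rho$, $\delta$ and $\sigma$ to be constants.

| Architecture | Noisy queries | Depth | Bits | Source |
|---|---|---|---|---|
| MAP-B | yes | $1$ | $O(n)$ | as in [8] |
| MAP-I | yes | $n$ | $O(n\log n)$ | as in [8] |
| Bloom filter on hashes | no | $n$ | $O(n)$ | [5] |
| Any, with signal along one vector | either | $r$ | $\Omega(n\log 2r)$ | Prop. 6 |
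| **Best possible** | **yes** | $r$ | $\Theta(n\log\log 4r)$ | Thms. 3, 4 |

We do not determine the leading constant, the behavior as $\rho\to1$, or the optimum when only balanced trees are used.

## 3 Preliminaries and Gaussian Inequalities

Let $\mu$ be the standard Gaussian measure on $\mathbb R^D$. All integrals, densities and norms $\|\cdot\|_s$ of functions are with respect to $\mu$. An *$\alpha$-copy* of a Gaussian vector $a$ is $\alpha a+\sqrt{1-\alpha^2}\,a'$, with $a'\sim\mu$ independent. We write $\mathcal T_\alpha f(a)$ for the mean of $f$ over an $\alpha$-copy of $a$.

**Posterior densities.** For a density $p$, let $\mathrm{Ent}(p)=\int p\log p$ and $\mathrm{Fi}(p)=\int\|\nabla p\|^2/p$. For $0<\alpha<1$, the Gaussian logarithmic Sobolev inequality and its reverse form [2, Ch. 5] give
$$\mathrm{Ent}(\mathcal T_\alpha p)\le\alpha^2\,\mathrm{Ent}(p),\qquad \mathrm{Fi}(\mathcal T_\alpha p)\le\frac{2\alpha^2}{1-\alpha^2}\,\mathrm{Ent}(p).\tag{1}$$

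**Lemma 7.** Let $X$ consist of $L$ independent samples from $\mu$, and let $\mathcal G$ be a finite $\sigma$-field. Let $p$ be the density, given $\mathcal G$, of an $\alpha$-copy of a uniformly chosen vector of $X$. Put $w=\alpha^2\,\mathrm I(X;\mathcal G)/L$. Then for $s>0$,
$$\mathbb E\,\mathrm{Ent}(p)\le w,\qquad \mathbb E\,\mathrm{Fi}(p)\le\frac{2w}{1-\alpha^2},\qquad \mathbb E\int_{\{p>e^s\}}p\le\frac{w+1}{s}.$$

*Proof.* Let $p_0$ be the conditional density of the chosen vector itself. By convexity and independence of the samples, $\mathbb E\,\mathrm{Ent}(p_0)\le\mathrm I(X;\mathcal G)/L$. Apply (1) to $p=\mathcal T_\alpha p_0$. The last claim follows from $\int p\max\{\log p,0\}\le\mathrm{Ent}(p)+1$. ∎

Because $\mathcal G$ is finite, $p_0$ is bounded. Hence $p$ is smooth and positive, with bounded gradient.

**Hypercontractivity** [12, 17]. For polynomials $u$ (scalar-valued) and $U$ (vector-valued) of degree at most $k$, and $s\ge2$,
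$$\|u\|_s\le(s-1)^{k/2}\|u\|_2,\qquad \int\|U\|^4\le9^k\Big(\int\|U\|^2\Big)^2.\tag{2}$$

**Hermite tensors.** Define symmetric tensors $h_d(y)$ of order $d$ by
$$e_v(y)\equiv e^{\langle v,y\rangle-\|v\|^2/2}=\sum_{d\ge0}\langle v^{\otimes d},h_d(y)\rangle/\sqrt{d!}.$$
Hermite tensors of different orders are orthogonal in $L^2(\mu)$, and $\int h_dh_d^\top$ is the orthogonal projection onto symmetric tensors.

For a polynomial vector field $Z$, let $\nabla^*Z=\langle y,Z\rangle-\operatorname{div}Z$. Then $\int\phi\,\nabla^*Z=\int\langle Z,\nabla\phi\rangle$ for Lipschitz $\phi$.

For a tensor $T$ of order $d$, not necessarily symmetric, let $Z_{T,l}(y)\in\mathbb R^D$ be its contraction with $h_{d-1}(y)$ in all modes except $l$. The Hermite recurrence gives
$$\nabla^*Z_{T,l}=\sqrt d\,\langle T,h_d\rangle,\qquad\text{and}\qquad\int\|Z_{T,l}\|^2\le\|T\|^2.\tag{3}$$

**Wick products** [12]. Let $U=\mathsf Ah_t$ and $U'=\mathsf A'h_t$, where $\mathsf A,\mathsf A'$ are matrices of the same shape whose rows are symmetric tensors of order $t$. Define
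$$U\diamond U'=\tbinom{2t}{t}^{1/2}\langle\mathsf A^\top\mathsf A',h_{2t}\rangle,\qquad\text{so that}\qquad\|U\diamond U'\|_2\le2^t\|\mathsf A^\top\mathsf A'\|_F.\tag{4}$$

Write $\partial^i=\nabla^i/\sqrt{i!}$. Then $\partial^iU=\binom ti^{1/2}\mathsf A_ih_{t-i}$, where $\mathsf A_i$ is $\mathsf A$ with $i$ modes moved from the column index to the row index. The product formula and its inverse read
$$\langle U,U'\rangle=\sum_{i=0}^t\partial^iU\diamond\partial^iU',\qquad U\diamond U'=\sum_{i=0}^t(-1)^i\langle\partial^iU,\partial^iU'\rangle.\tag{5}$$
Both follow by comparing terms of bidegree $(t,t)$ in the identity $e_ve_{v'}=e^{\langle v,v'\rangle}e_{v+v'}$ and in its rearrangement $e_{v+v'}=e^{-\langle v,v'\rangle}e_ve_{v'}$.

## 4 Analysis of Frozen Counters

*Proof of Theorem 3.* Put
$$\kappa=\lceil\log_2(2r)\rceil,\qquad u=\lceil r/\kappa\rceil,\qquad \lambda=\log\frac{\kappa+1}{\delta},\qquad D_0=\Big\lceil\frac{128\,n\lambda}{\rho^2\kappa}\Big\rceil.$$
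Since $\kappa\le r$, we have $u\le2r/\kappa$. Only the first $D_0$ coordinates are used.

A bundle consists of a list of frozen sign vectors, a counter vector $c\in\mathbb Z^{D_0}$, and a count $s$. The bundle of one batch has an empty list, $s=1$, and $c$ equal to the sign of the sum of the batch. To merge two bundles, concatenate their lists and add their counters and counts. Whenever $s\ge u$, append $\operatorname{sign}(c)$ to the list and reset $c$ and $s$ to zero.

Each frozen vector covers between $u$ and $2u$ batches, so the list has at most $\kappa$ entries. Each counter needs $O(\kappa)$ bits. The total is $O(\kappa D_0)=O(m_*)$ bits.

The test accepts $y$ if $\langle z,y\rangle\ge\theta\equiv\sqrt{2D_0\lambda}$ for some $z$ that is either in the list or equal to $\operatorname{sign}(c)$. By Hoeffding's inequality, a fresh vector is accepted with probability at most $(\kappa+1)e^{-\lambda}=\delta$.

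Now fix an input vector $a$, and let $z$ be the tested vector that covers its batch. The grouping of batches depends only on the merge tree. By symmetry and Khintchine's inequality [20], the majority of $t$ independent signs $x_1,\dots,x_t$ has correlation $\mathbb E|\sum_i x_i|/t\ge(2t)^{-1/2}$ with each of them. Applying this within the batch and then across batches gives, in every coordinate $e$,
$$\mathbb E[z_ea_e]\ge(2n/r)^{-1/2}(4u)^{-1/2}\ge\tfrac14\sqrt{\kappa/n}.$$
For a $\rho$-copy $y$ of $a$, the product $\langle z,y\rangle$ is thus a sum of $D_0$ independent signs with total mean at least $\frac\rho4D_0\sqrt{\kappa/n}\ge2\theta$. It falls below $\theta$ with probability at most $e^{-\lambda}\le\delta$. ∎

## 5 Choosing a Time Scale

**Definition 8.** A *block system* consists of blocks $X_1,\dots,X_K$, each containing $L$ independent vectors from the input distribution, and finite $\sigma$-fields $\mathcal F_0\subseteq\dots\subseteq\mathcal F_K$, such that

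- **(B1)** $X_j$ is independent of $\mathcal F_{j-1}$;
- **(B2)** $X_j$ is conditionally independent of $\mathcal F_K$ given $\mathcal F_j$.

A *dummy* vector is an additional independent sample that the bundler ignores.

**Lemma 9.** Consider a deterministic $m$-bit bundler of depth $r$ with independent, identically distributed inputs. Let $\nu$ be an integer with $1\le\nu\le\log_2(2r)$. There are $K\le3\cdot2^\nu$ and $L$ with $n\le KL\le3n$, and a family of block systems indexed by a random offset $o$, with the following properties.

1. The blocks are disjoint and consist of input and dummy vectors. Each input vector lies in a block for exactly half of the offsets.
2. $M_r$ is $\mathcal F_K$-measurable.
3. $\mathbb E_o\sum_j\mathrm I(X_j;\mathcal F_j)\le 3Km/(2\nu)$.

*Proof.* Extend the input by dummy batches for $t\notin[r]$, with $M_t=M_0$ for $t\le0$ and $M_t=M_r$ for $t\ge r$. For a power of two $\ell$, define
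$$\iota_\ell(t)=\mathrm I(\mathbf a_{t-2\ell+1},\dots,\mathbf a_{t-\ell};\,M_t\mid M_{t-2\ell})=\mathrm H(M_t\mid M_{t-2\ell})-\mathrm H(M_t\mid M_{t-\ell}).$$
The equality holds because $M_{t-2\ell}$ and the listed batches determine $M_{t-\ell}$, and affect $M_t$ only through it.

The sum over $\ell$ telescopes, so $\sum_\ell\iota_\ell(t)\le m$ for every $t$. For $\ell\le r$, we have $\iota_\ell(t)=0$ unless $1\le t\le3r$. Among the $\nu$ largest powers of two not exceeding $r$, some $\ell$ therefore satisfies
$$\sum_t\iota_\ell(t)\le3rm/\nu,\qquad r/\ell<2^\nu.$$

Put $K=\lceil r/\ell\rceil+1$ and $L=\ell n/r$, so that $r/\ell\le K\le3r/\ell$. Choose $o$ uniformly from $\{0,\dots,2\ell-1\}$ and set $t_j=2\ell j-o$. Let $X_j$ consist of batches $t_{j-1}+1,\dots,t_{j-1}+\ell$, and let $\mathcal F_j=\sigma(M_{t_0},\dots,M_{t_j})$.

Later states depend on earlier batches only through the current state. This gives (B1), (B2) and $\mathrm I(X_j;\mathcal F_j)=\iota_\ell(t_j)$. Properties 1 and 2 hold because $t_0\le0$ and $t_K\ge r$. Distinct pairs $(o,j)$ give distinct times $t_j$, so
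$$\mathbb E_o\sum_j\iota_\ell(t_j)\le\frac1{2\ell}\cdot\frac{3rm}{\nu}\le\frac{3Km}{2\nu}.\qquad∎$$

*Proof of Proposition 6.* Assume $\sigma\ge0$, and fix the random string so that the signal is at least $\sigma$. Apply Lemma 9 with $\nu=\lfloor\log_2(2r)\rfloor$, and let $\Delta_j=\mathbb E[\sum_{a\in X_j}a\mid\mathcal F_j]$.

By (B1), the $\Delta_j$ are martingale differences. Cauchy–Schwarz over the $L$ vectors, and Pinsker's inequality for each of the $LD$ independent signs, give $\mathbb E\|\Delta_j\|^2\le2L\,\mathrm I(X_j;\mathcal F_j)$. Dummy vectors contribute no signal. By (B2),
$$\frac{\sigma n}2\le\mathbb E_o\mathbb E\Big\langle z,\sum_j\Delta_j\Big\rangle\le\Big(\mathbb E_o\sum_j\mathbb E\|\Delta_j\|^2\Big)^{1/2}\le\sqrt{\frac{3KLm}{\nu}}\le3\sqrt{\frac{nm}{\nu}}.\qquad∎$$

## 6 Decomposing a Random Polynomial

For a tensor $Y$ of order $d$ and a set of modes $A\subseteq[d]$, let $Y_{(A)}$ be the flattening of $Y$ whose rows are indexed by the modes in $A$.

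**Definition 10.** A random tensor $Y$ is *$(l,\tau)$-diffuse* if $\mathbb E[Y_{(A)}Y_{(A)}^\top]\preceq\tau I$ for every $A\subseteq[d]$ containing $l$.

Equivalently, contracting $Y$ with any fixed unit tensor on such a set $A$ leaves mean squared norm at most $\tau$.

### 6.1 Past, Present and Future Parts

The next lemma splits a tensor, at each time $j$, into a part confined to few directions known in advance, small parts $V$, and parts $Y$ whose directions are still unpredictable. Nothing in it depends on $D$.

**Lemma 11.** Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_K$ be finite $\sigma$-fields. Let $G$ be an $\mathcal F_K$-measurable tensor of order $d\ge1$ with $\|G\|\le1$, and let $N\ge\max\{2^d,3K\}$. For each $j\in[K]$ there are $\mathcal F_{j-1}$-measurable linear operators $P_j,Q_{j,1},\dots,Q_{j,d}$, of operator norm at most one, such that

1. $P_j+\sum_lQ_{j,l}=I$ and $\|P_j\|_F\le N^{14^d}$;
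2. $Q_{j,l}G=V_{j,l}+Y_{j,l}$, where both terms are determined by $\mathcal F_j$ and $G$;
3. $\sum_j\|V_{j,l}\|^2\le1$ for each $l$;
4. conditionally on $\mathcal F_j$, the tensor $Y_{j,l}$ is $(l,N^{-2})$-diffuse.

*Proof.* An operator *on $A$* acts on the modes in $A$ and is extended by the identity to the other modes. Its trace and Frobenius norm are computed on the modes in $A$ alone.

If $W$ is on $A$ and $W'$ is on $A'$, then $WW'$ is on $A\cup A'$, and
$$\|WW'\|_F\le\|W\|_F\|W'\|_F.\tag{6}$$
Indeed, the entries of $WW'$ are obtained by contracting those of $W$ and $W'$ along $A\cap A'$.

For $\sigma\ge1$ and $B\subseteq[d]$, say that $W$ has *type $(\sigma,B)$* if $W=\sum_{A\supseteq B}W_A$, with $W_A$ on $A$ and $\|W_A\|_F\le\sigma^{2^{|A|}}$. A set of size $u$ is the union of $3^u\le2^{2^u}$ ordered pairs of subsets. By (6), a product of operators of types $(\sigma,B)$ and $(\sigma',B')$ therefore has type $(2\sigma\sigma',B\cup B')$.

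**Step 1: one resolvent for each mode.** Fix $l$, and put $N_l=N^{2\cdot7^{l-1}}\ge8K$. Start with $S_0=0$. On each atom of $\mathcal F_j$, choose positive semidefinite operators $F_A$ on the sets $A\ni l$ to minimize
$$\mathbb E\Big[\Big\langle G,\Big(I+S_{j-1}+\sum_{A\ni l}F_A\Big)^{-1}G\Big\rangle\,\Big|\,\mathcal F_j\Big]+\sum_{A\ni l}N_l^{-2^{|A|}}\operatorname{tr}F_A.$$
The objective is continuous and coercive, so a minimizer exists. Set $S_j=S_{j-1}+\sum_AF_A$ and $R_{j,l}=(I+S_j)^{-1}$, with $R_{0,l}=I$.

The objective is at most one when all $F_A$ vanish, so $\operatorname{tr}F_A\le N_l^{2^{|A|}}$ at the minimizer. The derivative in the direction of adding $vv^\top$ to $F_A$ is nonnegative for every $v$. This says that
$$\mathbb E\big[(R_{j,l}G)_{(A)}(R_{j,l}G)_{(A)}^\top\mid\mathcal F_j\big]\preceq N_l^{-2^{|A|}}I\qquad(A\ni l).\tag{7}$$

The $S_j$ increase, so the operators $\Delta_j=R_{j-1,l}-R_{j,l}$ are positive semidefinite and sum to at most $I$. In particular $\Delta_j^2\preceq\Delta_j$, and
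$$\sum_j\|(R_{j-1,l}-R_{j,l})G\|^2\le1.\tag{8}$$

**Step 2: $I-R_{j,l}$ has type $(N_l^3/2,\{l\})$.** Write $S_j=\sum_{A\ni l}S_A$, where $S_A\succeq0$ is on $A$ and $\|S_A\|_F\le\operatorname{tr}S_A\le KN_l^{2^{|A|}}$. Let $R=R_{j,l}$. For $B\subseteq[d]$, let $R^B=(I+\sum_{A\subseteq B}S_A)^{-1}$. This is an operator on $B$ of operator norm at most one, and $R^\emptyset=I$.

The resolvent identity gives
$$R=R^B-\sum_{A\not\subseteq B}R^BS_AR.$$
Apply it first with $B=\emptyset$. Then apply it repeatedly to the last factor $R$, taking $B$ to be the union of the sets used so far. The unions grow strictly, so the process stops, and
$$I-R=\sum_{t\ge1}(-1)^{t+1}\sum_{A_1,\dots,A_t}S_{A_1}R^{B_1}S_{A_2}R^{B_2}\cdots S_{A_t}R^{B_t}.$$
Here $B_i=A_1\cup\dots\cup A_i$, and the inner sum is over sequences with $B_1\subsetneq\dots\subsetneq B_t$.

Consider the terms with a given $B_t$ of size $u$. There are at most $2^{u^2}\le4^{2^u}$ of them. Multiply each from left to right. By (6), a factor $S_{A_i}$ multiplies the Frobenius norm by at most $\|S_{A_i}\|_F$, and a factor $R^{B_i}$ does not increase it. Each term is therefore an operator on $B_t$ of Frobenius norm at most
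$$\prod_iKN_l^{2^{|B_i|}}\le K^uN_l^{2+4+\dots+2^u}\le(KN_l^2)^{2^u}.$$
Since $l\in B_t$ and $4KN_l^2\le N_l^3/2$, the claim follows.

**Step 3: combining the modes.** Fix $j$, and define
$$W_1=I,\qquad W_{l+1}=W_l(I-R_{j-1,l}),\qquad Q_{j,l}=W_lR_{j-1,l},\qquad P_j=W_{d+1}.$$
These operators have norm at most one. Since $Q_{j,l}=W_l-W_{l+1}$, we have $P_j+\sum_lQ_{j,l}=I$.

Put $\sigma_l=N^{7^{l-1}-1}$, so that $\sigma_{l+1}=\sigma_lN_l^3$ and $\sigma_l^2/N_l=N^{-2}$. By Step 2 and induction, $W_l$ has type $(\sigma_l,[l-1])$. For $l=d+1$, only the component on $[d]$ occurs. Hence $\|P_j\|_F\le\sigma_{d+1}^{2^d}\le N^{14^d}$.

Set
$$V_{j,l}=W_l(R_{j-1,l}-R_{j,l})G,\qquad Y_{j,l}=W_lR_{j,l}G.$$
Property 2 is immediate, and property 3 follows from (8).

For property 4, let $v$ be a unit tensor on a set $A\ni l$. By (6), $vv^\top W_l$ is a sum of at most $2^d\le N$ operators $E$, each on some $B\supseteq A$ and with $\|E\|_F\le\sigma_l^{2^{|B|}}$. By (7),
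$$\mathbb E\big[\|ER_{j,l}G\|^2\mid\mathcal F_j\big]\le\|E\|_F^2\,N_l^{-2^{|B|}}\le(N^{-2})^{2^{|B|}}\le N^{-4}.$$
The triangle inequality now gives $\mathbb E[\|vv^\top Y_{j,l}\|^2\mid\mathcal F_j]\le N^{-2}$. ∎

### 6.2 Overlap of Two Independent Vector Fields

We will need to bound the vector field of $Q_{j,l}G$ at stored vectors, which are far from typical for $\mu$. The following lemma gives a pointwise bound by a polynomial that has a short description once the tensor is known.

**Lemma 12.** Let $T=V+Y$ be random tensors of order $d$, with $\|T\|,\|V\|\le1$ and with $Y$ being $(l,N^{-2})$-diffuse. There is a polynomial $\Theta$, determined by $(T,V)$, with the following properties.

1. $\Theta$ is a sum of squares of polynomials of degree less than $d$, and $\int\Theta\le3^d\|V\|^2$.
2. $\Theta$ lies in a linear space $\mathcal U(T)$ of polynomials of degree less than $2d$. This space depends only on $T$ and has dimension at most $dN^4$.
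3. If primes denote an independent copy, then pointwise on $\mathbb R^D$,
$$\langle Z_{T,l},Z_{T',l}\rangle\le\tfrac12(\Theta+\Theta')+\mathcal E,$$
where $\mathcal E$ is a polynomial of degree less than $2d$ with $\mathbb E\|\mathcal E\|_2\le3^d/N$.

*Proof.* Symmetrize $T,V,Y$ over the modes other than $l$. This does not change $Z_{T,l}$ or increase norms. By convexity, it also preserves diffuseness.

For $0\le i<d$, let $\mathsf T_i,\mathsf V_i,\mathsf Y_i$ be the flattenings whose rows are indexed by mode $l$ and $i$ further modes. With $c_i=\binom{d-1}{i}$, we have
$$\partial^iZ_{T,l}=\sqrt{c_i}\,\mathsf T_ih_{d-1-i}.$$

Let $\Pi_i$ project onto the span of the right singular vectors of $\mathsf T_i$ with singular value greater than $1/N$. It has rank at most $N^2$, and its range consists of symmetric tensors. Define
$$U_i=\sqrt{c_i}\,\mathsf V_i\Pi_ih_{d-1-i},\qquad\Theta=\sum_{i,i'}\|\partial^{i'}U_i\|^2.$$
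Then $\int\Theta\le\sum_ic_i2^{d-1-i}\|V\|^2=3^{d-1}\|V\|^2$, which proves property 1.

For each $i$, the sum over $i'$ is a linear function of the matrix $\Pi_i\mathsf V_i^\top\mathsf V_i\Pi_i$. This matrix lies in a space of dimension at most $N^4$ determined by $T$. That proves property 2.

For property 3, put
$$\mathsf E_i=\mathsf T_i-\mathsf V_i\Pi_i=\mathsf Y_i\Pi_i+\mathsf T_i(I-\Pi_i).$$
The cross terms in $\mathsf E_i\mathsf E_i^\top$ vanish. Diffuseness and the choice of $\Pi_i$ therefore give $\mathbb E[\mathsf E_i\mathsf E_i^\top]\preceq2N^{-2}I$. Moreover,
$$\mathsf T_i^\top\mathsf T_i'-(\mathsf V_i\Pi_i)^\top(\mathsf V_i'\Pi_i')=\mathsf E_i^\top\mathsf T_i'+(\mathsf V_i\Pi_i)^\top\mathsf E_i'.$$
By independence, each term on the right has mean squared Frobenius norm at most $2N^{-2}$.

Define $\mathcal E=\langle Z_{T,l},Z_{T',l}\rangle-\sum_iU_i\diamond U_i'$. By (4) and the first identity in (5),
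$$\mathbb E\|\mathcal E\|_2\le\sum_ic_i2^{d-1-i}\cdot\frac{2\sqrt2}N\le\frac{3^d}N.$$
By the second identity in (5),
$$\sum_iU_i\diamond U_i'=\sum_{i,i'}(-1)^{i'}\langle\partial^{i'}U_i,\partial^{i'}U_i'\rangle\le\tfrac12(\Theta+\Theta').\qquad∎$$

## 7 Analysis of Arbitrary Membership Tests

### 7.1 The Advantage at a Single Scale

**Theorem 13.** There is an absolute constant $C_0\ge2$ for which the following holds. Consider a block system of standard Gaussian vectors. Let $M$ be an $\mathcal F_K$-measurable random variable that determines a function $f_M:\mathbb R^D\to[0,1]$. Let $0<\alpha\le\beta<1$, and let $y_j$ be an $\alpha$-copy of a uniformly chosen vector of $X_j$. Let
$$g=\mathcal T_\beta f_M-\int f_M,\qquad b\ge1+\frac{\alpha^2\,\mathrm H(M)}{KL},\qquad\eta=\frac{\alpha^2}{K^2L}\sum_j\mathrm I(X_j;\mathcal F_j).$$
For every $\Lambda>1$ and every integer $k\ge1$ with $L\ge(2K)^{C_0^k}$,
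$$\frac1K\sum_j\mathbb E\,g(y_j)\le4\sqrt{\frac b{\log\Lambda}}+\beta^k\sqrt\Lambda+L^{-1/4}+C_0^k\sqrt{\frac{\Lambda\eta}{1-\beta^2}}.$$

*Proof.* Since $|g|\le1$, we may assume that $\eta\le1$ and $\log\Lambda\ge16b$. Write $\operatorname{avg}_j$ for $\frac1K\sum_j$. Put
$$s=2K^3,\qquad N=s^{k+1},\qquad \Gamma=kN^{2\cdot14^k}.$$
For large enough $C_0$, the hypothesis on $L$ implies
$$3^k\Gamma\le\sqrt L,\qquad k^3N^4\log(3^{2k+1}N)\le L.\tag{9}$$

Expand $g=\sum_{d\ge1}\langle G_d,h_d\rangle$ with $G_d$ symmetric. Then $\sum_d\|G_d\|^2\le1$, and the part $g_{>k}$ of degree above $k$ has $\|g_{>k}\|_2\le\beta^k$.

Apply Lemma 11 to each $G_d$ with $d\le k$. Write $T_{j,d,l}=Q_{j,d,l}G_d$, and let $Z_{j,d,l}$ be its vector field in mode $l$. By (3), for every $j$,
$$g=g_{>k}+\pi_j+\sum_{d\le k}\sum_{l\le d}d^{-1/2}\,\nabla^*Z_{j,d,l},\qquad\pi_j\equiv\sum_{d\le k}\langle P_{j,d}G_d,h_d\rangle.\tag{10}$$
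Every term, and every tensor $T_{j,d,l}$, is determined by $\mathcal F_{j-1}$ and $M$.

**Step 1: adding a short description to the final state.** Apply Lemma 12 to $T_{j,d,l}=V_{j,d,l}+Y_{j,d,l}$, conditionally on $\mathcal F_j$. By (2), the resulting polynomial $\Theta$ has $\|\Theta\|_2\le9^k$.

For each value of $T$, fix a numbered $1/N$-net of the ball of radius $9^k$ in $\mathcal U(T)$, in the norm $\|\cdot\|_2$, with at most $(3^{2k+1}N)^{kN^4}$ points. Let $\tilde\Theta$ be a net point nearest to $\Theta$. Let $\xi_j$ list the numbers of these points for all pairs $(d,l)$. By (9), $\mathrm H(\xi_j)\le L$.

Let $\mathcal G_j$ be generated by $\mathcal F_{j-1}$, $M$ and $\xi_j$. Each $\tilde\Theta$ is $\mathcal G_j$-measurable, and $\mathcal G_j\subseteq\sigma(\mathcal F_j,M)\subseteq\mathcal F_K$. By (B1), and then by (B2) and data processing,
$$\mathrm I(X_j;\mathcal G_j)\le\mathrm I(X_j;M\mid\mathcal F_{j-1})+L\le\mathrm I(\mathcal F_j;M\mid\mathcal F_{j-1})+L.$$
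The chain rule now gives
$$\operatorname{avg}_j\ \alpha^2\,\mathrm I(X_j;\mathcal G_j)/L\le b.\tag{11}$$

**Step 2: truncating the posterior.** Let $p_j$ and $q_j$ be the densities of $y_j$ given $\mathcal F_j$ and given $\mathcal G_j$, respectively. By (B2), $p_j$ is also its density given $\mathcal F_K$. Hence $q_j=\mathbb E[p_j\mid\mathcal G_j]$.

Put $\bar q_j=\min\{q_j,\Lambda\}$ and $\varepsilon_j=\mathbb E\int(q_j-\bar q_j)$. Lemma 7 and (11) give
$$\bar\varepsilon\equiv\operatorname{avg}_j\varepsilon_j\le2b/\log\Lambda.$$
Since $|g|\le1$ and $\|\bar q_j\|_2\le\sqrt\Lambda$,
$$\mathbb E\,g(y_j)\le\varepsilon_j+\mathbb E\int g\,\bar q_j,\qquad\int g_{>k}\,\bar q_j\le\beta^k\sqrt\Lambda.\tag{12}$$
It remains to integrate the other terms of (10) against $\bar q_j$.

**Step 3: the part $\pi_j$.** Write $\pi_j(y)=\langle(G_d)_{d\le k},\Psi(y)\rangle$, where $\Psi=(P_{j,d}^\top h_d)_{d\le k}$ is $\mathcal F_{j-1}$-measurable. By Lemma 11 and (2),
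$$\int\Psi=0,\qquad\int\Psi\Psi^\top\preceq I,\qquad\int\|\Psi\|^2\le\Gamma,\qquad\int\|\Psi\|^4\le9^k\Gamma^2.$$

Take $\alpha$-copies $y^1,\dots,y^L$ of all the vectors of $X_j$. Given $\mathcal F_{j-1}$, they are independent samples from $\mu$. The coefficient vector $(G_d)_{d\le k}$ may depend on them, but has norm at most one. Computing the variances of the two empirical means and using (9), we obtain
$$\mathbb E\int\pi_jq_j\le\mathbb E\Big\|\frac1L\sum_i\Psi(y^i)\Big\|\le\sqrt{\Gamma/L}\le L^{-1/4},$$
$$\mathbb E\int\pi_j^2q_j\le1+\mathbb E\Big\|\frac1L\sum_i\Psi(y^i)\Psi(y^i)^\top-\int\Psi\Psi^\top\Big\|_F\le1+\frac{3^k\Gamma}{\sqrt L}\le2.$$
Cauchy–Schwarz, applied to the weight $q_j-\bar q_j\le q_j$, yields
$$\mathbb E\int\pi_j\bar q_j\le L^{-1/4}+\sqrt{2\varepsilon_j}.\tag{13}$$

**Step 4: the divergences.** Fix $(d,l)$ and drop these indices. Let $\omega_j(y)$ be the indicator of $q_j(y)<\Lambda$, so that $\nabla\bar q_j=\omega_j\nabla q_j$ almost everywhere. Put $\bar Z_j=\mathbb E[\omega_jZ_j\mid\mathcal F_j]$. Since $\omega_jZ_j$ is $\mathcal G_j$-measurable,
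$$\mathbb E\int\bar q_j\,\nabla^*Z_j=\mathbb E\int\omega_j\langle Z_j,\nabla q_j\rangle=\mathbb E\int\omega_j\langle Z_j,\nabla p_j\rangle=\mathbb E\int\langle\bar Z_j,\nabla p_j\rangle.$$

Let $w_j=\alpha^2\,\mathrm I(X_j;\mathcal F_j)/L$, so that $\operatorname{avg}_jw_j=\eta K$. By Cauchy–Schwarz and the Fisher information bound of Lemma 7,
$$\operatorname{avg}_j\mathbb E\int\bar q_j\,\nabla^*Z_j\le\Big(\frac{2\eta K}{1-\beta^2}\Big)^{1/2}\Big(\operatorname{avg}_j\mathbb E\int\|\bar Z_j\|^2p_j\Big)^{1/2}.\tag{14}$$
We claim that
$$\operatorname{avg}_j\mathbb E\int\|\bar Z_j\|^2p_j\le3^{k+2}\Lambda/K.\tag{15}$$

For every nonnegative $\mathcal G_j$-measurable function $\phi$,
$$\mathbb E\int\omega_j\phi\,p_j=\mathbb E\int\omega_j\phi\,q_j\le\Lambda\,\mathbb E\int\phi.\tag{16}$$
We split the integral in (15) according to the size of $p_j$.

*The region $p_j>e^s$.* By Jensen's inequality, $\|\bar Z_j\|^2\le\mathbb E[\omega_j\|Z_j\|^2\mid\mathcal F_j]$. By Cauchy–Schwarz, (16), (2), (3) and Lemma 7, this region contributes at most
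$$\Big(\mathbb E\int\omega_j\|Z_j\|^4p_j\Big)^{1/2}\Big(\mathbb E\int_{\{p_j>e^s\}}p_j\Big)^{1/2}\le3^k\sqrt{\Lambda(w_j+1)/s}.$$
Since $\eta\le1$ and $s=2K^3$, the average over $j$ is at most $3^k\Lambda/K$.

*The region $p_j\le e^s$.* Take a conditionally independent copy of $M$ given $\mathcal F_j$, and mark the objects it determines with primes. By Lemma 12 and $\Theta\ge0$,
$$\|\bar Z_j\|^2=\mathbb E[\omega_j\omega_j'\langle Z_j,Z_j'\rangle\mid\mathcal F_j]\le\mathbb E\big[\omega_j\Theta+|\mathcal E|\ \big|\ \mathcal F_j\big]\le\mathbb E\big[\omega_j|\tilde\Theta|+|\Theta-\tilde\Theta|+|\mathcal E|\ \big|\ \mathcal F_j\big].$$

The description added in Step 1 lets us apply (16) to $|\tilde\Theta|$:
$$\mathbb E\int\omega_j|\tilde\Theta|\,p_j\le\Lambda\big(3^k\,\mathbb E\|V_j\|^2+1/N\big).$$

For any polynomial $u$ of degree at most $2k$, Hölder's inequality and (2) give
$$\int_{\{p_j\le e^s\}}|u|\,p_j\le\Big(\int_{\{p_j\le e^s\}}|u|^sp_j\Big)^{1/s}\le e\,s^k\|u\|_2.$$
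The other two terms therefore contribute at most $e\,s^k(1+3^k)/N=e(1+3^k)/s$.

By Lemma 11, $\sum_j\|V_j\|^2\le1$. The left side of (15) is thus at most
$$\frac{2\cdot3^k\Lambda}{K}+\frac\Lambda N+\frac{e(1+3^k)}{s}\le\frac{3^{k+2}\Lambda}K,$$
as claimed.

**Step 5: summing.** There are at most $k^2$ pairs $(d,l)$. Combining (10) with (12)–(15) gives
$$\operatorname{avg}_j\mathbb E\,g(y_j)\le\bar\varepsilon+\sqrt{2\bar\varepsilon}+\beta^k\sqrt\Lambda+L^{-1/4}+k^2\sqrt{\frac{2\cdot3^{k+2}\Lambda\eta}{1-\beta^2}}.$$
Since $\bar\varepsilon\le2b/\log\Lambda\le1$, the first two terms sum to at most $4\sqrt{b/\log\Lambda}$. The theorem follows for large enough $C_0$. ∎

### 7.2 Dependence on Depth

*Proof of Theorem 4.* Implied constants may depend on $\rho_0$ and $\delta_0$.

**Passing to Gaussian vectors.** Generate each input and query as the sign of a standard Gaussian vector. By Sheppard's formula [17], the signs of two Gaussians with correlation $\varrho=\sin(\pi\rho/2)$ have correlation $\rho$. We may therefore regard the bundler as acting on Gaussian vectors, with $\varrho$-copies as queries and the same error probabilities. Put $M=M_r$ and $f_M(y)=f(M,\operatorname{sign}y)$.

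**The term $\log(1/\delta)$.** Condition on the random string and apply Lemma 7 to the whole input. The relative entropy between the laws of (string, $M$, noisy copy) and (string, $M$, fresh vector) is at most $\varrho^2m/n$. Applying the test to both and using data processing gives
$$\varrho^2m/n\ge(1-2\delta)\log\frac{1-\delta}{\delta}.$$
Since $\varrho\le\pi\rho/2$, it follows that
$$\rho^2m/n=\Omega(\log(1/\delta)).\tag{17}$$

**The term $\log\log_2(2r)$.** Put
$$\beta=\sqrt{\sin(\pi\rho_0/2)},\qquad\alpha=\varrho/\beta\le\beta,\qquad b=1+\alpha^2m/n,\qquad\gamma=1-2\delta_0.$$
By (17), $b=O(\rho^2m/n)$. It now suffices to prove that
$$\log_2(2r)\le e^{O(b)}.\tag{18}$$

Fix the random string so that the acceptance probabilities of a noisy copy and of a fresh vector differ by at least $\gamma$. A $\beta$-copy of an $\alpha$-copy is a $\varrho$-copy. Hence $g=\mathcal T_\beta f_M-\int f_M$ has mean at least $\gamma$ on an $\alpha$-copy of a uniformly chosen input. It has mean zero on a copy of a dummy vector.

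Set $\log\Lambda=(96/\gamma)^2b$. Let $k$ be the least positive integer with $\beta^k\sqrt\Lambda\le\gamma/24$, so that $k=O(b)$. Put
$$\nu=\Big\lfloor\frac{\log_2r}{8C_0^k}\Big\rfloor.$$
If $\nu=0$ or $r<(24/\gamma)^8$, then (18) already holds. Otherwise apply Lemma 9 with this $\nu$. We have $2K\le2^{4\nu}$, and consequently
$$(2K)^{C_0^k}\le\sqrt r\le r/K\le L.$$
Thus Theorem 13 applies to the block system of every offset. By Lemma 9,
$$\mathbb E_o\,\frac1K\sum_j\mathbb E\,g(y_j)\ge\frac{\gamma n}{2KL}\ge\frac\gamma6,\qquad\mathbb E_o\,\eta\le\frac{3\alpha^2m}{2KL\nu}\le\frac{3b}{2\nu}.$$

Each of the first three terms in the bound of Theorem 13 is at most $\gamma/24$. Averaging over $o$ and using concavity of the square root, we conclude that
$$\frac\gamma{24}\le C_0^k\sqrt{\frac{3\Lambda b}{2\nu(1-\beta^2)}}.$$
Hence $\nu\le e^{O(b)}$, and so $\log_2r\le8C_0^k(\nu+1)\le e^{O(b)}$. This proves (18).

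Together, (17) and (18) give
$$\log\frac{\log_2(2r)}{\delta}=O(\rho^2m/n),$$
that is, $m=\Omega(m_*)$. ∎
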